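# The limits of FedSplit when only the average loss is strongly convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathak and Wainwright proved that FedSplit needs $O(\sqrt\kappa\log(1/\varepsilon))$ rounds and tolerates inexact proximal steps, with $\kappa$ set by the least strongly convex client. We determine how much of this survives when $\kappa$ is set by the average loss instead. For FedSplit itself, neither claim does: with three quadratic clients and $\kappa=3$, there is no uniform linear rate and no finite error floor. Damping restores both, under quadratic growth alone. However, no argument based only on monotonicity and cocoercivity can prove this. For cocoercive operators, every stationary, symmetric, linear splitting with one stored vector and one resolvent call per client needs $\Omega(\kappa^{2/3}\log(1/\varepsilon))$ rounds. The exponent $2/3$ is tight, and one extra vector at the server lowers it to $1/2$.

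## 1 Introduction

In federated optimization, a server and $m$ clients cooperate to
$$\text{minimize}\quad F(x):=\frac1m\sum_{j=1}^m f_j(x),\qquad x\in\mathbf R^d,\tag{1}$$
where only client $j$ knows the convex, $L$-smooth loss $f_j$. Pathak and Wainwright [1] proposed to solve (1) by Peaceman–Rachford splitting, under the name FedSplit. Suppose that every $f_j$ is $\ell$-strongly convex and that each proximal step has error at most $b$. Their Theorem 1 then bounds the distance to the solution after $t$ rounds by
$$\Big(1-\frac{2}{\sqrt{L/\ell}+1}\Big)^{t}R+\big(\sqrt{L/\ell}+1\big)\,b,\tag{2}$$
where $R$ is the initial distance to the fixed point.

The hypothesis on $\ell$ is restrictive. In regression, one client with fewer than $d$ observations forces $\ell=0$, however well the pooled data determine the model. We ask whether $\ell$ can be replaced in (2) by the strong convexity parameter $\mu$ of $F$. From now on, $\kappa:=L/\mu$.

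The known square-root rates for such splittings require one of the two split terms to be strongly convex [2, 3, 4, 5]. For (1), this means every client. Malekmohammadi et al. [6] showed that a reflected proximal map is a contraction only for a strongly convex function, and cautioned against expecting linear convergence otherwise. Closest to our setting, Dai and Yan [7] assume strong convexity of the average only. Their complexity bound for FedDyn, a relative of ADMM, uses a proximal penalty of at least $16L$ and is not accelerated. Momentum methods do reach the order $\sqrt\kappa$, also under quadratic growth if they are restarted [8], and this order is optimal among distributed span methods [9]. Our question is what splitting achieves.

Section 2 gives an example on which both terms of (2) fail. Section 3 shows that damping repairs them, and finds the order of the worst-case rate for every stepsize and damping level. Section 4 presents the $\kappa^{2/3}$ lower bound, together with two guarantees showing that it is sharp. Proofs are collected in Section 5, and open questions in Section 6.

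### 1.1 Notation

**Block vectors.** On $(\mathbf R^d)^m$ we use the inner product $\langle z,z'\rangle=\frac1m\sum_j z_j^{\mathsf T}z_j'$. We identify $\mathbf R^d$ isometrically with the subspace $E$ of vectors whose blocks are equal. The orthogonal projection onto $E$ is the block average $Pz=\bar z$, and $P^\perp=I-P$.

**Regularity.** A function is $L$-smooth if its gradient is $L$-Lipschitz. An operator $B$ is $\mu$-strongly monotone if $\langle Bx-By,x-y\rangle\ge\mu\|x-y\|^2$. It is $1/L$-cocoercive if $\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2/L$. Gradients of convex $L$-smooth functions are $1/L$-cocoercive.

## 2 FedSplit and its failure

### 2.1 The iteration

We add a damping parameter $\theta\in(0,1]$ to the method of [1].

> **Algorithm 1.** Given a stepsize $s>0$ and $z^{(0)}\in E$, repeat for $t=0,1,\dots$:
> 1. The server sets $x^{(t)}=\bar z^{(t)}$.
> 2. Each client computes $y_j^{(t)}=\operatorname{prox}_{sf_j}(2x^{(t)}-z_j^{(t)})$.
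> 3. Each client sets $z_j^{(t+1)}=z_j^{(t)}+2\theta\,(y_j^{(t)}-x^{(t)})$.

FedSplit is the case $\theta=1$. The case $\theta=1/2$ is Douglas–Rachford splitting, or consensus ADMM, and general $\theta$ is the classical relaxation [10]. A minimizer $x^\star$ gives the fixed point $z_j^\star=x^\star-s\nabla f_j(x^\star)$. As in [1], step 2 may use a *$b$-accurate solver*, meaning a map that is everywhere within distance $b$ of $\operatorname{prox}_{sf_j}$. Solvers are exact unless we say otherwise.

### 2.2 An example with three clients

**Theorem 1.** *Let $\theta=1$, and fix $L,s>0$ and an integer $T\ge4\max\{sL,1/(sL)\}$.*

*(a) There are three convex $L$-smooth quadratics on $\mathbf R^2$, with an $(L/3)$-strongly convex average, for which the run from the origin satisfies*
$$\|x^{(t)}-x^\star\|\ge\tfrac18\|x^{(0)}-x^\star\|\ge\tfrac1{10}\sqrt{sL/T}\,\|z^{(0)}-z^\star\|>0\qquad\text{for all }t\le T.$$

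*(b) For every $b>0$, there are quadratics with the same Hessians, and $b$-accurate solvers, such that $z^{(0)}=z^\star$ and*
$$\|x^{(T)}-x^\star\|\ge\tfrac25\sqrt{sLT}\,b.$$

*(c) Conversely, whenever $F$ is $\mu$-strongly convex,*
$$\sum_{t\ge1}\|x^{(t)}-x^\star\|^2\le\frac{2+(sL)^2}{2s\mu}\,\|z^{(0)}-z^\star\|^2 .$$

The proof is in Section 5.1. Parts (a) and (b) rule out any bound of the form (2) whose stepsize, rate and floor depend only on $L$ and $\mu$. Part (c) shows that the order $T^{-1/2}$ in (a) is exact for the best of the first $T$ iterates.

In the example, two clients have almost the same flat direction. Their states oscillate in opposition along it with almost no decay, and the slight misalignment passes the oscillation on to the server.

## 3 Damped splitting and its convergence guarantees

### 3.1 Convex losses with quadratic growth

Damping removes the oscillation. It also recovers the square-root rate, in a wider setting than (1).

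Let the server hold a closed proper convex function $r$, such as a penalty or the indicator of a constraint, and replace step 1 by $x^{(t)}=\operatorname{prox}_{sr}(\bar z^{(t)})$. Assume that $\Phi=F+r$ has a nonempty set of minimizers $X^\star$ and that
$$\Phi(x)-\min\Phi\ge\tfrac\mu2\operatorname{dist}(x,X^\star)^2\qquad\text{for all }x.\tag{3}$$
This holds in particular if $F$ is $\mu$-strongly convex. Let $Z^\star$ be the set of fixed points $z^\star$ arising from $x^\star\in X^\star$. For $\theta\in(0,1)$, define
$$K:=\frac1\theta\Big(\frac1{s\mu}+sL+\frac1{1-\theta}\Big).$$

**Theorem 2.** *Under (3), Algorithm 1 with $b$-accurate solvers satisfies*
$$\operatorname{dist}(x^{(t)},X^\star)\le\operatorname{dist}(z^{(t)},Z^\star)\le1.1\,e^{-t/(70K)}\operatorname{dist}(z^{(0)},Z^\star)+160\,\theta Kb .$$

The proof is in Section 5.2. For $s=1/\sqrt{\mu L}$ and $\theta=1/2$ we have $K=4(\sqrt\kappa+1)$. Thus, up to constants, (2) holds with $\mu$ in place of $\ell$. No momentum, restart or regularization is needed, and the minimizer need not be unique.

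### 3.2 Sharpness

**Proposition 1.** *Let $\kappa\ge3$, $s>0$, $\theta\in(0,1)$ and $r=0$. Each of the following holds for some convex $L$-smooth quadratics with a $\mu$-strongly convex average and $z^{(0)}\ne z^\star$:*

*(a) $\|z^{(t)}-z^\star\|\ge(1-8/K)_+^t\,\|z^{(0)}-z^\star\|$ for all $t$;*

*(b) $\|z^{(1)}-z^\star\|^2\ge(1-2/\kappa)\,\|z^{(0)}-z^\star\|^2$.*

The proof is in Section 5.3. By (a), $K$ is the correct order for every choice of parameters. By (b), a contraction estimate for a single round, which is how (2) is proved, can give nothing better than order $\kappa$.

## 4 A lower bound for cocoercive clients

The proof of (2) makes little use of the fact that clients hold gradients. Replace each $\nabla f_j$ by a $1/L$-cocoercive operator $B_j$ and each proximal map by the resolvent $(I+sB_j)^{-1}$, and seek the zero $x^\star$ of $\frac1m\sum_jB_j$. If every $B_j$ is $\ell$-strongly monotone, then the reflected resolvents at $s=1/\sqrt{\ell L}$ still contract by a factor $1-\Theta(\sqrt{\ell/L})$ [4], and the argument of [1] goes through.

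Call the problem *$(L,\mu)$-admissible* if each $B_j$ is $1/L$-cocoercive and their average is $\mu$-strongly monotone. For these problems the square-root rate is lost.

### 4.1 Single-state schemes

A *single-state scheme* starts from $q^{(0)}=0$ and iterates
$$y_j^{(t)}=(I+sB_j)^{-1}q_j^{(t)},\qquad q_j^{(t+1)}=a_1q_j^{(t)}+a_2y_j^{(t)}+a_3\bar q^{(t)}+a_4\bar y^{(t)}.\tag{4}$$
The stepsize $s>0$ and the real coefficients $a_i$ may depend on $L$, $\mu$ and $m$. This is the general stationary linear rule that treats clients symmetrically and stores only their resolvent inputs. It contains Algorithm 1, with $q=2x-z$, as well as variants with a separate server learning rate. The definition is modeled on Ryu's frugal splittings [11].

**Theorem 3.** *Let $\kappa\ge10^4$.*

*(a) For every single-state scheme, there is an affine $(L,\mu)$-admissible problem with two clients in $\mathbf R^4$ on which either $y^{(t)}\not\to x^\star$, or*
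$$\|y^{(t)}-x^\star\|\ge\big(1-100\,\kappa^{-2/3}\big)^t\,\|y^{(0)}-x^\star\|>0\qquad\text{for all }t.$$

*(b) For every $s$, there is such a problem on which Algorithm 1 obeys the same lower bound for $\|x^{(t)}-x^\star\|$ and for $\|z^{(t)}-z^\star\|$, even if $\theta\in[0,1]$ is chosen adaptively in each round. When $s=1/\sqrt{\mu L}$, the factor can be raised to $1-18\kappa^{-3/4}$.*

The proof is in Section 5.4. The hard problems are convex–concave quadratic games. Since they satisfy the same monotonicity and cocoercivity inequalities as problem (1), Theorem 2 cannot follow from those inequalities.

### 4.2 Matching guarantees

The exponent in Theorem 3 cannot be raised, and the restriction on memory cannot be dropped. To show the latter, we give the server one more vector $c$ and replace step 1 by
$$x^{(t)}=\frac{\bar z^{(t)}+\gamma c^{(t)}}{1+\gamma},\qquad c^{(t+1)}=c^{(t)}+\gamma\,(x^{(t)}-c^{(t)}).\tag{5}$$
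Zhang and Luo [12] use a slowly moving proximal center of this kind for nonconvex problems.

**Theorem 4.** *There is a universal constant $C$ such that the following hold with $\theta=1/2$ on every $(L,\mu)$-admissible problem, affine or not.*

*(a) Algorithm 1 at least halves $\|z^{(t)}-z^\star\|^2$ every $CK'$ rounds, where*
$$K':=\frac1{s\mu}+sL+\sqrt{\kappa(1+sL)}.$$
*In particular, $K'\le4\kappa^{2/3}$ for $s=\kappa^{1/3}/L$.*

*(b) With the update (5), $s=1/\sqrt{\mu L}$ and $\gamma=\kappa^{-1/2}$, the quantity $\|z^{(t)}-z^\star\|^2+\|c^{(t)}-x^\star\|^2$ is at least halved every $C\sqrt\kappa$ rounds.*

The proof is in Section 5.5.

### 4.3 Dependence on the condition number

The table gives the worst-case order of the number of rounds per tenfold reduction of the error. Optimality of the $\sqrt\kappa$ entries is the known bound of [9].

| Method | Convex losses | Cocoercive operators |
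|---|---|---|
| FedSplit, any stepsize | unbounded | unbounded |
| $\theta=1/2$ and $s=1/\sqrt{\mu L}$ | $\sqrt\kappa$ | $\kappa^{3/4}$ |
| Best single-state scheme | $\sqrt\kappa$ | $\kappa^{2/3}$ |
| One extra server vector | $\sqrt\kappa$ | $\sqrt\kappa$ |

## 5 Proofs

We first set up notation shared by all the proofs. Put $\sigma=sL$ and $\nu=s\mu$, so that $\sigma/\nu=\kappa$. For convex losses, write $B_j=\nabla f_j$.

**Centering.** Fix a solution $x^\star$, and put $u^\star=s(B_jx^\star)_j$ and $z^\star=x^\star-u^\star$. The subscripts $t,k$ denote errors:
$$x_t=x^{(t)}-x^\star,\qquad y_t=y^{(t)}-x^\star,\qquad z_t=z^{(t)}-z^\star.$$
The operator $A(y)=s(B_j(x^\star+y_j))_j-u^\star$ is $1/\sigma$-cocoercive and vanishes at $0$. With $u_t=A(y_t)$ and $v_t=z_t-x_t$, steps 2 and 3 become
$$z_t=x_t+v_t,\qquad d_t:=x_t-y_t=u_t+v_t,\qquad z_{t+1}=z_t-2\theta d_t.\tag{6}$$
For any $p$, these relations give $\langle u_t,y_t-p\rangle+\langle v_t,x_t-p\rangle=\langle d_t,z_t-p\rangle-\|d_t\|^2$. Hence
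$$\|z_t-p\|^2-\|z_{t+1}-p\|^2=4\theta\big\{\langle u_t,y_t-p\rangle+\langle v_t,x_t-p\rangle+(1-\theta)\|d_t\|^2\big\}.\tag{7}$$

For convex losses we have $A=\nabla f$, where
$$f(y)=\frac sm\sum_j\big\{f_j(x^\star+y_j)-f_j(x^\star)\big\}-\langle u^\star,y\rangle.$$
This function is nonnegative, convex and $\sigma$-smooth, with $f(0)=0$. Therefore $\|\nabla f\|^2\le2\sigma f$, and smoothness and Young's inequality give
$$f(y+\delta)\le2f(y)+\sigma\|\delta\|^2.\tag{8}$$

**Affine problems.** Given matrices $A_j$, put $B_jx=s^{-1}\{A_j(x-x^\star)+u_j^\star\}$, where $x^\star\in E$ and $u^\star\in E^\perp$ are free. Either of $x^\star\pm u^\star$ can be made equal to any vector. A run from the origin can therefore be given *any* initial error, so in our examples we specify only the $A_j$ and that error.

### 5.1 Proof of Theorem 1

**Part (a).** Define
$$\beta=\frac{T-\sigma}{T\sigma-1}>0,\qquad \omega=\frac{\beta}{T+\beta}\le\frac1{T\sigma-1}\le\frac13,\qquad \zeta=-\frac{T-1}{T+1}.$$
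Choose $\varphi$ with $\sin^2\varphi=3\omega/2$. Let $Q_1,Q_2$ be the orthogonal projections onto the lines through $(\pm\cos\varphi,\sin\varphi)$, let $Q_3=0$, and put $A_j=\sigma(I-Q_j)$. The third client alone makes $F$ $(L/3)$-strongly convex.

The vector $e=(0,1)$ satisfies $\frac13\sum_jQ_je=\omega e$. Set
$$\xi_j=(1+T)Q_je+(1-\beta)(I-Q_j)e .$$
Since $\omega T=(1-\omega)\beta$, we have
$$\bar\xi=e,\qquad\|\xi\|^2=1+T\beta=\frac{T^2-1}{T\sigma-1}\le\frac{4T}{3\sigma}.$$
One round of FedSplit applies $(I-A_j)(I+A_j)^{-1}$ to
$$2e-\xi_j=(1-T)Q_je+(1+\beta)(I-Q_j)e .$$
This leaves the first term unchanged and multiplies the second by $\frac{1-\sigma}{1+\sigma}$. Now $1-T=\zeta(1+T)$ and $\frac{1-\sigma}{1+\sigma}(1+\beta)=\zeta(1-\beta)$. So $\xi$ is an eigenvector with eigenvalue $\zeta$.

Take $z_0=\xi$, which gives $\|x_t\|=|\zeta|^t$. For $T\ge4$, the number $|\zeta|^T$ increases from $(3/5)^4$ to $\exp(-2)$, and so lies in $[1/8,1/7]$. The claim follows because $\frac18\sqrt{3/4}>\frac1{10}$.

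**Part (b).** Take $x^\star=u^\star=0$, and put $\delta=b/(\sqrt3\|\xi\|)\ge\frac b2\sqrt{\sigma/T}$. On input $q$, let solver $j$ make the error $-\delta\xi_j$ if $q^{\mathsf T}(2e-\xi_j)>0$, and the error $+\delta\xi_j$ otherwise. These solvers are $b$-accurate.

By induction, $z_t=\alpha_t\xi$, where $\alpha_0=0$, the signs alternate, and $|\alpha_{t+1}|=|\zeta||\alpha_t|+2\delta$. Thus
$$\|x_T\|=\delta(T+1)(1-|\zeta|^T)\ge\tfrac37b\sqrt{\sigma T}.$$

**Part (c).** Here $v_t\perp x_t$, so (7) with $p=0$ gives $\sum_t\langle u_t,y_t\rangle\le\|z_0\|^2/4$. By (6), $z_{t+1}=y_t-u_t$, and hence
$$x_{t+1}=\tfrac12(y_t+y_{t+1})+\tfrac12(u_{t+1}-u_t).$$
We combine (8) with convexity, $f(y_t)\le\langle u_t,y_t\rangle$ and $\|u_t\|^2\le\sigma\langle u_t,y_t\rangle$ to get
$$\tfrac\nu2\|x_{t+1}\|^2\le f(x_{t+1})\le\big(1+\tfrac{\sigma^2}2\big)\big\{\langle u_t,y_t\rangle+\langle u_{t+1},y_{t+1}\rangle\big\}.$$
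Summing over $t$ proves the claim. ∎

### 5.2 Proof of Theorem 2

We deduce the theorem from a statement about an arbitrary pair of convex functions.

**Theorem 5.** *Let $f,g$ be nonnegative closed convex functions on a Euclidean space, with $f(0)=g(0)=0$ and $f$ $\sigma$-smooth. Let $X=\{f+g=0\}$, and suppose that $f+g\ge\frac\nu2\operatorname{dist}(\cdot,X)^2$. Suppose that (6) holds with $\theta\in(0,1)$, $u_t=\nabla f(y_t)$ and $v_t\in\partial g(x_t)$. Then*
$$\operatorname{dist}(z_N,X)\le0.94\,\|z_0\|\qquad\text{whenever}\qquad\theta N\ge4\Big(\frac1\nu+\sigma+\frac1{1-\theta}\Big).$$

To apply it, let $g(x)=s\{r(x^\star+x)-r(x^\star)\}+\langle u^\star,x\rangle$ on $E$, and $g=+\infty$ off $E$. Optimality of $x^\star$ gives $g\ge0$. The server step gives $v_t\in\partial g(x_t)$, and (3) gives the growth condition.

The function $f$ vanishes on $X=X^\star-x^\star$, and therefore so does $\nabla f$. Hence $u^\star$ does not depend on the choice of $x^\star$, and $Z^\star=z^\star+X$. Choose $x^\star$ so that $z^\star$ is nearest to the current state. Theorem 5 then shows that $N=\lceil4K\rceil$ exact rounds multiply the distance to $Z^\star$ by at most $0.94$.

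An exact round is a convex combination of the identity and a product of two reflected proximal maps. It is therefore nonexpansive, and it fixes each point of $Z^\star$. An inexact round differs from it by at most $2\theta b$. So $D_t=\operatorname{dist}(z^{(t)},Z^\star)$ satisfies $D_{t+1}\le D_t+2\theta b$ and $D_{t+N}\le0.94D_t+2\theta Nb$. It follows that
$$D_t\le0.94^{\lfloor t/N\rfloor}D_0+\big(1+\tfrac1{0.06}\big)\,2\theta Nb .$$
Since $K\ge4$, we have $N\le4.25K$, which gives the stated constants. Finally, the server map is nonexpansive and sends $Z^\star$ into $X^\star$. ∎

#### 5.2.1 Proof of Theorem 5

Put $R=\|z_0\|$, $\Delta=R^2-\|z_N\|^2$ and $\phi_t=f(y_t)+g(x_t)\ge0$. Sums run over $0\le t<N$, and $\hat x,\hat y$ are the averages of $x_t,y_t$ over this range.

We have $\langle u_t,y_t\rangle\ge\max\{f(y_t),\|u_t\|^2/\sigma\}$ and $\langle v_t,x_t\rangle\ge g(x_t)$. So (7) with $p=0$ shows that $\|z_t\|\le R$ and
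$$4\theta\sum_t\phi_t\le\Delta,\qquad4\theta\sum_t\Big\{\frac{\|u_t\|^2}\sigma+(1-\theta)\|d_t\|^2\Big\}\le\Delta.\tag{9}$$
By Cauchy–Schwarz, $\|v_t\|^2=\|d_t-u_t\|^2$ is at most $\sigma+\frac1{1-\theta}$ times the expression in braces. Therefore
$$\frac1N\sum_t\|u_t\|^2\le\frac\Delta{16},\qquad\frac1N\sum_t\|v_t\|^2\le\frac\Delta{16}.\tag{10}$$

**The average is close to $X$.** This step is a standard ergodic estimate; compare [13]. Telescoping gives $\|\hat x-\hat y\|=\|z_0-z_N\|/(2\theta N)\le R/(\theta N)$. By (8), Jensen's inequality and (9),
$$\frac\nu2\operatorname{dist}(\hat x,X)^2\le2f(\hat y)+g(\hat x)+\sigma\|\hat x-\hat y\|^2\le\frac\Delta{2\theta N}+\frac{\sigma R^2}{(\theta N)^2}.$$
Since $\theta N\ge4/\nu$ and $(\theta N)^2\ge64\sigma/\nu$, we obtain
$$\operatorname{dist}(\hat x,X)^2\le\Delta/4+R^2/32.\tag{11}$$

**The last state is close to the average.** This is the step that fails for general operators, whose iterates can circle the solution. We use earlier iterates as comparison points, as in the last-iterate analysis of Shamir and Zhang [14], but with a different point for each function. For $k\le t$, convexity gives
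$$\langle u_t,y_t-y_k\rangle+\langle v_t,x_t-x_k\rangle\ge\phi_t-\phi_k\ge-\phi_k .$$
Taking $p=x_k=y_k+d_k$ in (7), we find
$$\|z_{t+1}-x_k\|^2\le\|z_t-x_k\|^2+4\theta\phi_k+4\theta\langle u_t,d_k\rangle .$$
Summing over $t=k,\dots,N-1$ and using $z_k-x_k=v_k$ yields
$$\|z_N-x_k\|^2\le\|v_k\|^2+4\theta N\phi_k+4\theta\sum_{t\ge k}\langle u_t,d_k\rangle .$$
Now average over $k$. The cross terms telescope, because $2\theta\sum_{k\le t}d_k=z_0-z_{t+1}$, a vector of norm at most $2R$. By Jensen's inequality, (9) and (10),
$$\|z_N-\hat x\|^2\le\frac{17}{16}\Delta+\frac2N\sum_t\langle u_t,z_0-z_{t+1}\rangle\le\frac{17}{16}\Delta+R\sqrt\Delta.\tag{12}$$

**Conclusion.** If $\Delta\ge0.12R^2$, then $\operatorname{dist}(z_N,X)\le\|z_N\|\le\sqrt{0.88}\,R\le0.94R$. Otherwise, (11) and (12) give $\operatorname{dist}(z_N,X)\le0.25R+0.69R$. ∎

### 5.3 Proof of Proposition 1

**Part (a).** Take three scalar clients. Direct substitution gives the following eigenpairs of one round.

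| $(A_1,A_2,A_3)$ | Eigenvector | Eigenvalue |
|---|---|---|
| $(\nu,\nu,\nu)$ | $(1,1,1)$ | $1-2\theta\nu/(1+\nu)$ |
| $(\sigma,\sigma,\sigma)$ | $(1,-1,0)$ | $1-2\theta/(1+\sigma)$ |
| $(0,0,\sigma)$ | $(1,-1,0)$ | $1-2\theta$ |

Let $\rho$ be the largest of the three moduli. Then $1-\rho\le\min\{2\theta\nu,\ 2\theta/\sigma,\ 4\theta(1-\theta)\}$, so that $K(1-\rho)\le2+2+4$.

**Part (b).** Take two clients with matrices $w_\pm w_\pm^{\mathsf T}$, where
$$w_\pm=\big(\sqrt\nu,\ \pm\sqrt{\sigma/2}\big).\tag{13}$$
These matrices have norm at most $\sigma$, and their average is $\operatorname{diag}(\nu,\sigma/2)$. Let $z_0$ have blocks $(\sqrt{\sigma/2},\pm\sqrt\nu)$. The blocks of $2x_0-z_0$ lie in the respective kernels, so $u_0=0$ and $x_1=x_0$. Hence $\|z_1\|^2\ge\|x_1\|^2=\|z_0\|^2/(1+2/\kappa)$. ∎

### 5.4 Proof of Theorem 3

We construct a slowly decaying eigenvector. This is the usual route to lower bounds for stationary methods; see [15] for its use in games.

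**Reduction to two relaxation parameters.** Run (4) on an admissible affine problem with $x^\star\ne0$ and $u^\star\ne0$. If $y^{(t)}\not\to x^\star$, we are done. Otherwise $q^{(t)}\to x^\star+u^\star$, and passing to the limit in (4) gives $a_1=1$ and $a_2+a_3+a_4=0$.

Put $\theta_1=-a_3/2$ and $\theta_2=-a_2/2$. On every problem, the error $q_t=q^{(t)}-x^\star-u^\star$ then obeys
$$q_t=y_t+u_t,\qquad q_{t+1}=q_t-2\theta_1Pu_t-2\theta_2P^\perp y_t.\tag{14}$$
Algorithm 1 is the case $\theta_1=\theta_2=\theta$.

Identify $\mathbf R^4$ with $\mathbf C^2$, and let the $A_j$ be complex matrices. If $q_0$ is an eigenvector of (14) with eigenvalue $1-2\lambda$, then each round multiplies the norms of $q_t$, $y_t$ and $Pq_t$ by exactly $|1-2\lambda|$.

**Lemma 1.** *Suppose that $\theta_1,\theta_2>0$, $\sigma\ge16$, $0<\epsilon\le\frac1{10}$, and*
$$\kappa\epsilon^2\ge5,\qquad\kappa\sigma\theta_1^2\epsilon^4\ge8\theta_2^2 .$$
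*Then, for some admissible two-client problem on $\mathbf C^2$, the map (14) has an eigenvector $q$ with $Pq\ne0$ and $\lambda=\theta_1(3\epsilon^2+i\epsilon)$.*

We prove the lemma after deriving the theorem from it. Let $h=\kappa^{-1/3}<1/10$.

**Part (a).** The problems $A_1=A_2=\alpha I$ with $\alpha\in\{\nu,\sigma\}$ have eigenvectors in $E$ and in $E^\perp$, with
$$\lambda=\frac{\theta_1\alpha}{1+\alpha}\qquad\text{and}\qquad\lambda=\frac{\theta_2}{1+\alpha},$$
respectively. If one of these four numbers lies outside $[50h^2,1]$, then $|1-2\lambda|\ge1-100h^2$ and we are done. Otherwise,
$$\frac{50}h\le\theta_1\sigma\le1+\sigma,\qquad\frac{50\nu}h\le\theta_2\le1+\nu .$$
The first chain gives $\sigma h\ge49$ and $\theta_1\le2$. The second gives $\nu\le1/2$ and $\theta_2\le2$. It follows that $\theta_1\ge50h^2/\nu\ge100h^2$.

Take $\epsilon=h/\sqrt{\theta_1}\le\frac1{10}$. Then $\kappa\epsilon^2=1/(h\theta_1)\ge5$ and $\kappa\sigma\theta_1^2\epsilon^4=\sigma h\ge8\theta_2^2$. Lemma 1 supplies an eigenvalue with real part $1-6h^2$.

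**Part (b).** An eigenvector for $\theta_1=\theta_2=1$ with eigenvalue $1-2\lambda$ is an eigenvector for every common value $\theta\in[0,1]$, with eigenvalue $1-2\theta\lambda$. When $\operatorname{Re}\lambda\ge0$, this has modulus at least $1-2\operatorname{Re}\lambda$. Moreover, $x_t=Pq_t$ and $\|z_t\|=\|q_t\|$.

If $\sigma h\le49$, use $A_j=\nu I$ and $q_0\in E$, for which $\lambda\le\nu\le49h^2$. If $\sigma h>49$, use Lemma 1 with $\epsilon=h$. For the last claim, where $\sigma=\sqrt\kappa$, use Lemma 1 with $\epsilon^2=3\kappa^{-3/4}$. ∎

#### 5.4.1 Proof of Lemma 1

We add a slow rotation to the example (13). Write $\varsigma=\sigma/2$ and $S=\operatorname{diag}(1,-1)$, and set
$$A_1=w_+w_+^{\mathsf T}+\operatorname{diag}(\alpha,0)=\begin{pmatrix}\nu+\alpha&\sqrt{\nu\varsigma}\\ \sqrt{\nu\varsigma}&\varsigma\end{pmatrix},\qquad A_2=SA_1S,$$
with $\alpha\in\mathbf C$ to be chosen. The hypotheses imply $\kappa\ge500$. We claim that the problem is admissible provided that
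$$\operatorname{Re}\alpha\ge4|\alpha|^2/\sigma.\tag{15}$$
Indeed, the average $\operatorname{diag}(\nu+\alpha,\varsigma)$ is then $\nu$-strongly monotone. The two summands of $A_1$ are cocoercive with constants $1/(\nu+\varsigma)$ and $4/\sigma$. By Cauchy–Schwarz, their sum is cocoercive with constant $1/(\nu+3\sigma/4)\ge1/\sigma$.

Each $A_j$ is complex symmetric. It is therefore the saddle operator of $\frac12\operatorname{Re}(\eta^{\mathsf T}A_j\eta)$, which is convex in $\operatorname{Re}\eta$ and concave in $\operatorname{Im}\eta$.

**Choice of $\alpha$.** On vectors $y=(\eta,S\eta)$, the operator $A$ acts on $\eta$ as $A_1$. The projection $P$ keeps the first coordinate of $\eta$, and $P^\perp$ keeps the second. Hence $q=y+Ay$ is an eigenvector of (14) with eigenvalue $1-2\lambda$ if $\eta\neq0$ and
$$A_1\eta=\operatorname{diag}\Big(\tau,\ \frac{\theta_2}\lambda-1\Big)\eta,\qquad\text{where }\tau:=\frac\lambda{\theta_1-\lambda}.$$
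Such an $\eta$ exists when $(\nu+\alpha-\tau)(1+\varsigma-\theta_2/\lambda)=\nu\varsigma$. Writing $\lambda_0=\theta_2/(1+\varsigma)$, we solve this equation by choosing
$$\alpha=\tau-\frac\nu{1+\varsigma}+\frac{\nu\varsigma}{1+\varsigma}\cdot\frac{\lambda_0}{\lambda-\lambda_0}.\tag{16}$$
The off-diagonal entries of $A_1$ are nonzero, so $\eta_1\ne0$. Also $1+\tau\ne0$, and thus $Pq\ne0$.

**Verification of (15).** We bound the three terms of (16) in turn.

First, $\tau=\varrho/(1-\varrho)$ with $\varrho=3\epsilon^2+i\epsilon$, and $|1-\varrho|^2=1-5\epsilon^2+9\epsilon^4\in[0.95,1]$. Hence
$$\operatorname{Re}\tau=\frac{2\epsilon^2-9\epsilon^4}{|1-\varrho|^2}\ge1.9\epsilon^2,\qquad|\tau|\le1.1\epsilon .$$

Second, $\nu/(1+\varsigma)\le2/\kappa\le0.4\epsilon^2$.

Third, the ratio $\chi=\lambda_0/\operatorname{Im}\lambda$ satisfies
$$\nu\chi^2\le\frac{4\theta_2^2}{\kappa\sigma\theta_1^2\epsilon^2}\le\frac{\epsilon^2}2 .$$
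Since $\operatorname{Re}\lambda\ge0$, the last term of (16) has real part at least $-\nu\chi^2\ge-\epsilon^2/2$. Its modulus is at most $\nu\chi\le\epsilon\sqrt{\nu/2}$.

Altogether, $\operatorname{Re}\alpha\ge\epsilon^2$ and $|\alpha|^2\le(1.14+\sqrt{\nu/2})^2\epsilon^2\le(3+\nu)\epsilon^2$. Therefore $4|\alpha|^2/\sigma\le(12/\sigma+4/\kappa)\epsilon^2\le\epsilon^2$, which proves (15). ∎

### 5.5 Proof of Theorem 4

We treat both parts together. Write $c_t=c^{(t)}-x^\star$, and in part (a) set $\gamma=0$ and $c_t=0$. Besides (6) with $\theta=1/2$, we have
$$x_t,c_t\in E,\qquad Pv_t=\gamma(x_t-c_t)=c_{t+1}-c_t.\tag{17}$$
For $\mathcal E_t=\|z_t\|^2+\|c_t\|^2$, identity (7) with $p=0$ now gives
$$\mathcal E_t-\mathcal E_{t+1}=2\langle u_t,y_t\rangle+\|d_t\|^2+\gamma(2-\gamma)\|x_t-c_t\|^2.\tag{18}$$
Thus $\mathcal E_t$ is nonincreasing, and $N\mathcal E_N\le\sum_t\mathcal E_t$. Put $R^2=\mathcal E_0$. It suffices to show, from an arbitrary initial state, that $\sum_t\mathcal E_t\lesssim K'R^2$ in (a) and $\sum_t\mathcal E_t\lesssim\sqrt\kappa R^2$ in (b). Here $\lesssim$ hides universal constants.

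For a sequence $\xi$, let $|\xi|^2=\sum_{t\ge0}\|\xi_t\|^2$. Put $w_t=P^\perp z_t$. By (6), $w_{t+1}=-P^\perp u_t$ and $P^\perp y_t=w_{t+1}-w_t$. Hence (18) and cocoercivity give
$$\sum_t\langle u_t,y_t\rangle\le\frac{R^2}2,\qquad|d|^2+\gamma(2-\gamma)|x-c|^2\le R^2,\qquad|w|^2\le(1+\sigma)R^2.\tag{19}$$

**Moving averages are small.** Fix an integer $n\ge1$, and let $\tilde\xi_k=\frac1n\sum_{t=k}^{k+n-1}\xi_t$. The triangle inequality gives
$$|\tilde\xi|\le|\xi|,\qquad|\xi-\tilde\xi|\le n\,\big|(\xi_{t+1}-\xi_t)_t\big|.\tag{20}$$
We test monotonicity at $p_k=\frac12P\tilde y_k\in E$. Averaging $\langle Ap_k,y_t-p_k\rangle\le\langle u_t,y_t-p_k\rangle$ over $k\le t<k+n$ gives
$$\langle Ap_k,p_k\rangle+\langle Ap_k,P^\perp\tilde y_k\rangle\le\frac1n\sum_{t=k}^{k+n-1}\langle u_t,y_t\rangle-\frac12\langle P\tilde u_k,P\tilde y_k\rangle.\tag{21}$$
We have $\|Ap_k\|^2\le\sigma\langle Ap_k,p_k\rangle$ and $\langle Ap_k,p_k\rangle\ge\nu\|p_k\|^2$. By Young's inequality, the left side of (21) is therefore at least $\frac\nu2\|p_k\|^2-\frac\sigma2\|P^\perp\tilde y_k\|^2$. Moreover, $P^\perp\tilde y_k=(w_{k+n}-w_k)/n$.

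For the right side, note that (18) uses only the linear relations (6) and (17). These persist when we take moving averages and apply $P$. So, with $G_k=\|P\tilde z_k\|^2+\|\tilde c_k\|^2\le R^2$,
$$-2\langle P\tilde u_k,P\tilde y_k\rangle=G_{k+1}-G_k+\|P\tilde d_k\|^2+\gamma(2-\gamma)\|\tilde x_k-\tilde c_k\|^2 .$$
By (19) and (20), every partial sum of this expression is at most $2R^2$. Summing (21) over $k$ now yields
$$\frac\nu2|p|^2\le\Big(1+\frac{2\sigma(1+\sigma)}{n^2}\Big)R^2 .$$
Since $\tilde x=2p+P\tilde d$, we conclude that
$$|\tilde x|^2\lesssim\Big(1+\frac1\nu+\frac{\kappa(1+\sigma)}{n^2}\Big)R^2.\tag{22}$$

**Part (a).** Here $x_{t+1}-x_t=-Pd_t$, so $|x-\tilde x|\le nR$ by (20). Since $z=x+w$, the bounds (19) and (22) give
$$|z|^2\lesssim\Big(1+\frac1\nu+\sigma+\frac{\kappa(1+\sigma)}{n^2}+n^2\Big)R^2 .$$
The choice $n=\lceil(\kappa(1+\sigma))^{1/4}\rceil$ gives $|z|^2\lesssim K'R^2$.

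**Part (b).** Here $\sigma=1/\nu=1/\gamma=\sqrt\kappa$, and we take $n=\lceil\sqrt\kappa\rceil$. By (19) and (22), each of $|x-c|^2$, $|w|^2$ and $|\tilde x|^2$ is $\lesssim\sqrt\kappa R^2$. By (17) and (20),
$$|c|\le|c-\tilde c|+|\tilde c-\tilde x|+|\tilde x|\le(n\gamma+1)\,|x-c|+|\tilde x|,$$
and $n\gamma\le2$. Finally, $z=c+(1+\gamma)(x-c)+w$. Hence $|z|^2+|c|^2\lesssim\sqrt\kappa R^2$. ∎

## 6 Discussion

Strong convexity of every client does two jobs in the analysis of [1]. It damps oscillation between clients, and it keeps the server iterate from circling the solution. Relaxation can take over the first job. For convex losses, convexity does the second. For general cocoercive operators, no single-state scheme does it fully, and the complexity rises from $\kappa^{1/2}$ to $\kappa^{2/3}$.

Several questions remain. Our rates are tight only up to universal constants, which we have not optimized. Theorem 3 keeps the stepsize fixed, and we do not know whether a varying stepsize can replace the extra server vector. It would also be useful to extend Theorem 2 to partial participation, since its proof compares the local iterates of all clients across many rounds.
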